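\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,parskip}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{algo}{Algorithm}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bbL}{\mathbb{L}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\tD}{\widetilde{D}}
\newcommand{\bD}{\overline{D}}
\DeclareMathOperator{\lbl}{label}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\Proj}{Proj}

\title{A Short Primal Proof of the Mistake, Manipulation and Margin
Guarantees in Online Strategic Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

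\begin{document}
\maketitle

\begin{abstract}
In online strategic classification, agents can pay to misreport their features,
and the learner sees only the reports. Shen, Ho-Nguyen, Giang-Tran and
K{\i}l{\i}n\c{c}-Karzan analyzed a learner that repeatedly fits a maximum margin
classifier to corrected reports. They bounded its mistakes and, when the margin
exceeds the manipulation radius, they bounded the manipulations and proved
convergence to the maximum margin classifier of the true features. We give a
short, elementary proof of these guarantees. The explicit bounds come from one
inequality with a one-line proof, which replaces the dual certificates of earlier
analyses. Convergence comes from one cluster point argument, which covers the
exact algorithm and its gradient-based variant together. The argument also shows
that both algorithms converge on every arrival sequence, and it settles the
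boundary case in which the margin equals the manipulation radius.
\end{abstract}

\section{Introduction}

A classifier that makes decisions about people changes the data it receives. If a
lender publishes its approval rule, an applicant who narrowly fails may find it
worthwhile to adjust a few features and pass. The lender then has to learn from
reports that its own earlier rules have distorted. It would like to make few
\emph{mistakes}, to provoke few \emph{manipulations}, and eventually to find the
classifier with the largest \emph{margin} on the true features.

The main result of \citet[Theorems 1--3]{shen} is that their strategic max-margin
(SMM) algorithm meets all three goals. In this paper we give a simpler proof of
that result, for the same norms and with the same contraction constants. The four
other theorems of their paper take little additional work, so we prove them too.

\subsection{Literature}

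Strategic classification was formulated by \citet{hardt}. For online linear
classification, \citet{ahmadi21} introduced the shifted threshold and the proxy
data used below, and obtained mistake bounds for a strategic perceptron. More
recent work treats manipulation graphs \citep{ahmadi24,hutton} and noisy labels
with partial feedback \citep{zhao}.

The two analyses closest to ours rest on \emph{dual certificates}, that is,
nearest points of the convex hulls of the two classes \citep{bennett}.
\citet[Lemma 5]{shen} construct them from the superdifferential of the margin
function. \citet[Lemma 3.1]{honguyen} revisit the mistake bound for non-strategic
agents and construct them by conic duality and the KKT conditions. We never form a
convex hull or a multiplier. We do keep the outer plan of \citet{shen} for the
explicit bounds: the proxies stay separable as long as $y_*^\top v(y_t)\ge0$, and
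each bad round shrinks the margin by a factor $\kappa$. The definition of $\kappa$,
the compactness argument for $\kappa<1$, and the observations in
Lemma~\ref{lem:proxy} are also theirs.

Our tools have classical sources. Inequality \eqref{eq:key} is a first-order
optimality condition. Its Euclidean case without intercept is the halfspace
relaxation behind ROMMA \citep{lilong}, and \citet{ishibashi} use a $p$-norm
version. The cluster point argument is modeled on the convergence proof for
cutting-plane methods \citep{kelley}. We also use the usual telescoping estimate
for projected subgradient steps \citep[see, e.g.,][]{zinkevich} and the perceptron
argument of \citet{novikoff}. Our contribution is to show that these tools suffice.

\subsection{Outline and contributions}

Sections~\ref{sec:setting} and~\ref{sec:algorithms} recall the model and the
algorithms. Section~\ref{sec:theory} proves the guarantees. Our Theorems 1--4
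correspond to the theorems with the same numbers in \citet{shen}.
\begin{itemize}
\item We derive the mistake and manipulation bounds
(Theorems~\ref{thm:mistake} and~\ref{thm:manip}) by evaluating \eqref{eq:key} at
two points. At the true classifier it shows that the proxies stay separable. At the
next iterate it shows that the margin contracts. Remark~\ref{rem:scale} records a
normalization that the originally printed bounds require.
\item We prove convergence (Theorems~\ref{thm:conv} and~\ref{thm:grad}) by first
aiming at a different target, the maximum margin classifier of all points that are
ever stored. Both max-margin algorithms converge to it on every sequence, and
probability is needed only to identify it. This weakens the hypothesis $d_*>2/c$
to $d_*\ge2/c$, which is the exact threshold for SMM (Example~\ref{ex:sharp}).
\item We obtain the three perceptron bounds of \citet[Theorems 5--7]{shen} from a
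single induction (Theorem~\ref{thm:perceptron}).
\end{itemize}

\subsection{Notation}

The dual of a norm $\|\cdot\|$ on $\R^d$ is $\|\cdot\|_*$. Diameters $\diam$ and
projections $\Proj$ refer to the Euclidean norm $\|\cdot\|_2$. We set $\sign(0)=+1$.

\section{Problem Setting}\label{sec:setting}

An agent has true features $A\in\cA\subseteq\R^d$ and a label
$\lbl(A)\in\{\pm1\}$. The labels split $\cA$ into nonempty classes $\cA^+$ and
$\cA^-$. In round $t$ the learner announces $(y_t,b_t)\in\R^d\times\R$, and an agent
$A_t$ reports a vector $r_t$. The learner predicts
\[
\sign\bigl(y_t^\top r_t+b_t-2\|y_t\|_*/c\bigr)
\]
and then observes $\ell_t:=\lbl(A_t)$. The norm and the constant $c$ describe the
agents' costs.

\subsection{Manipulation and agent responses}

\begin{assumption}[Cost and direction]\label{as:cost}
Reporting $x$ instead of $A$ costs $c\|x-A\|$, where $c>0$. For each $y\ne0$ a
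direction $v(y)$ with $\|v(y)\|=1$ and $y^\top v(y)=\|y\|_*$ is fixed, and
$v(0):=0$. The learner and the agents know $c$, $\|\cdot\|$ and $v$.
\end{assumption}

Changing the prediction from $-1$ to $+1$ gains an agent $2$, so agents travel at
most the \emph{manipulation radius} $2/c$. For $y_t\neq0$, write
$f_t(x):=(y_t^\top x+b_t)/\|y_t\|_*$. The response is
\[
r_t=\begin{cases}
A_t+\bigl(2/c-f_t(A_t)\bigr)v(y_t), & \text{if } 0\le f_t(A_t)<2/c,\\
A_t, & \text{otherwise.}
\end{cases}
\]
For $y_t=0$ it is $r_t=A_t$. Let $\cM$ be the set of rounds with a wrong prediction,
let $\cN:=\{t:r_t\ne A_t\}$, and let $\cN^\pm:=\{t\in\cN:\ell_t=\pm1\}$.

\subsection{Margins}

A \emph{data set} $S$ is a pair of nonempty bounded sets $S^+,S^-\subseteq\R^d$,
labeled $+1$ and $-1$. Define
\[
g(y;S):=\tfrac12\Bigl(\inf_{x\in S^+}y^\top x-\sup_{x\in S^-}y^\top x\Bigr),\qquad
\bar b(y;S):=-\tfrac12\Bigl(\inf_{x\in S^+}y^\top x+\sup_{x\in S^-}y^\top x\Bigr).
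\]
The \emph{margin} of $(y,b)$ on $S$ is
\[
h(y,b;S):=\min\Bigl\{\inf_{x\in S^+}(y^\top x+b),\ \inf_{x\in S^-}(-y^\top x-b)\Bigr\}
=g(y;S)-|b-\bar b(y;S)|.
\]
A \emph{maximum margin classifier} of $S$ maximizes $h$ subject to $\|y\|_*\le1$.
Equivalently, $y$ maximizes the continuous function $g(\cdot;S)$ on that ball, and
$b=\bar b(y;S)$.

\begin{assumption}[Boundedness]\label{as:bounded}
The set $\cA$ is bounded.
\end{assumption}

\begin{assumption}[Margin]\label{as:margin}
The data set $(\cA^+,\cA^-)$ has a maximum margin classifier $(y_*,b_*)$ with
margin $d_*>0$. In particular, $\|y_*\|_*=1$.
\end{assumption}

\subsection{Proxy data}

The learner pulls back negative reports that lie on the decision boundary. The
\emph{proxy} $s_t$ and its margin $m_t$ are
\[
s_t:=\begin{cases}
r_t-(2/c)v(y_t), & \text{if } y_t\ne0,\ f_t(r_t)=2/c,\ \ell_t=-1,\\
r_t, & \text{otherwise,}
\end{cases}
\qquad m_t:=\ell_t(y_t^\top s_t+b_t).
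\]
With $C:=\sup_y\|v(y)\|_2$, the constants in the bounds are
\[
\tD:=\sup_{A\in\cA}\|A\|_2+\frac{2C}{c},\qquad
\bD:=\frac12\max\{\diam\cA^+,\diam\cA^-\}+\frac{2C}{c}.
\]

\section{Algorithms}\label{sec:algorithms}

Strategic behavior enters the proofs of the theorems only through the following
lemma.

\begin{lemma}\label{lem:proxy}
Under Assumptions~\ref{as:cost}--\ref{as:margin}, the following hold for any learner.
\begin{enumerate}
\item[(a)] $s_t=A_t+\ell_t\alpha_tv(y_t)$ for some $\alpha_t\in[0,2/c]$. Hence
$\ell_t(y_*^\top s_t+b_*)\ge d_*+\alpha_t\,y_*^\top v(y_t)$.
\item[(b)] If $t\in\cM$, then $m_t\le0$.
\item[(c)] If $m_t>2\|y_t\|_*/c$, then $s_t=r_t=A_t$.
\item[(d)] $\cN^-\subseteq\cM$ and $\cN^+\cap\cM=\emptyset$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $y_t=0$ or $f_t(A_t)\notin[0,2/c]$, then $s_t=r_t=A_t$ and the prediction is
$\sign(y_t^\top s_t+b_t)$. Otherwise $f_t(r_t)=2/c$ and the prediction is $+1$. For
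$\ell_t=+1$ this is correct, $\alpha_t=2/c-f_t(A_t)$ and $m_t=2\|y_t\|_*/c$. For
$\ell_t=-1$ it is wrong, $\alpha_t=f_t(A_t)$ and $m_t=0$. All claims hold in each
case.\footnote{\citet{shen} also give a closed formula for $s_t$, which leaves a
negative agent with $f_t(A_t)=2/c$ in place. Then $\alpha_t=0$ and $m_t<0$, so the
lemma and all our results hold under that convention as well.}
\end{proof}

\subsection{Strategic maximum margin algorithms}

Both max-margin algorithms begin by announcing $y=0$ until each label has appeared.
They use $b=1$ for the first agent, and afterwards set $b$ to that agent's label.
This phase has no manipulations and at most two mistakes. As in \citet{shen},
rounds are counted from its end. The true feature vectors it collects form a data
set $S_1$, and $(y_1,b_1)$ is a maximum margin classifier of $S_1$.

In round $t$, the proxy $s_t$ is added to $S_t$ with label $\ell_t$, which gives
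$S_{t+1}$. We write $g_t:=g(\cdot;S_t)$ and $S_\infty^\pm:=\bigcup_tS_t^\pm$. By
Lemma~\ref{lem:proxy}(a), stored points have Euclidean norm at most $\tD$, and two
with the same label are at Euclidean distance at most $2\bD$.

\begin{algo}[SMM]\label{alg:smm}
In round $t$, announce a maximum margin classifier $(y_t,b_t)$ of $S_t$. Denote its
margin by $d_t:=g_t(y_t)$.
\end{algo}

\begin{algo}[Gradient-based SMM, for $\|\cdot\|=\|\cdot\|_2$]\label{alg:grad}
Let $z_1:=y_1$ and $\gamma_t:=1/\sqrt t$, and let $B$ be the Euclidean unit ball.
After round $t$, choose $u_t$ to minimize $z_t^\top u$ over the differences
$u=x^+-x^-$ with $x^\pm\in S_{t+1}^\pm$, and set
\[
z_{t+1}:=\Proj_B(z_t+\gamma_tu_t),\qquad
y_{t+1}:=\frac{\sum_{\tau\le t+1}\gamma_\tau z_\tau}{\sum_{\tau\le t+1}\gamma_\tau},\qquad
b_{t+1}:=\bar b(y_{t+1};S_{t+1}).
\]
\end{algo}

\subsection{Projected strategic perceptron}

\begin{algo}\label{alg:perceptron}
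Fix a closed convex cone $\bbL\subseteq\R^d\times\R$. Write $q_t:=(y_t,b_t)$ and
$\xi_t:=\ell_t(s_t,1)$, and start from $q_1:=0$. Set
$q_{t+1}:=\Proj_{\bbL}(q_t+\xi_t)$ after a mistake, and $q_{t+1}:=q_t$ otherwise.
\end{algo}

\section{Theoretical Guarantees}\label{sec:theory}

Assumptions~\ref{as:cost}--\ref{as:margin} are in force throughout this section.
Table~\ref{tab:compare} shows which parts of the original analysis are replaced.

\begin{table}[ht]
\centering\small
\begin{tabular}{p{0.22\textwidth}p{0.42\textwidth}p{0.25\textwidth}}
\toprule
Step & Tools in \citet{shen} & Tools here\\
\midrule
Separability and contraction &
Superdifferential formula for a minimum, dual certificates &
Inequality \eqref{eq:key}\\\addlinespace
Convergence of Algorithm~\ref{alg:smm} &
Manipulation bound, uniform convergence of concave functions, epi-convergence &
Proposition~\ref{prop:limit}\\\addlinespace
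Algorithm~\ref{alg:grad} &
Regret bound, uniform convergence, Stolz--Ces\`aro, dual certificates, Carath\'eodory &
A telescoping sum and Proposition~\ref{prop:limit}\\\addlinespace
Algorithm~\ref{alg:perceptron} &
Hinge loss regret, stepsize invariance &
Novikoff's induction\\
\bottomrule
\end{tabular}
\caption{Ingredients of the two analyses.}\label{tab:compare}
\end{table}

\subsection{Preliminaries}

The two remaining hypotheses of \citet{shen} are invoked only where stated.

\begin{assumption}[Strict convexity]\label{as:strict}
Both $\|\cdot\|$ and $\|\cdot\|_*$ are strictly convex norms.
\end{assumption}

\begin{assumption}[Random arrivals]\label{as:iid}
The agents are i.i.d.\ draws from a distribution whose support is $\cA$.
\end{assumption}

We use the textbook meaning of Assumption~\ref{as:strict}
\citep[see][Section 25]{rockafellar}. Both norms are continuously differentiable
away from $0$, and $\nabla\|y\|_*=v(y)$. For $\|w\|=1$, the gradient $\nabla\|w\|$ is
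the only vector $y$ with $\|y\|_*\le1\le y^\top w$. In particular, if $\|y\|_*=1$
and $w=v(y)$, then $\nabla\|w\|=y$.

\begin{lemma}\label{lem:key}
Suppose Assumption~\ref{as:strict} holds. Let $(\hat y,\hat b)$ be a maximum margin
classifier of a data set $S$, with margin $\hat d>0$. Then it is the only one,
$\|\hat y\|_*=1$, and
\begin{equation}\label{eq:key}
g(y;S)\le\hat d\;y^\top v(\hat y)\qquad\text{for all }y\in\R^d.
\end{equation}
\end{lemma}

\begin{proof}
The function $g=g(\cdot;S)$ is an infimum of linear functions, so it is positively
homogeneous and superadditive. Homogeneity gives $g\le\hat d\,\|\cdot\|_*$ and
$\|\hat y\|_*=1$. Thus, as $\epsilon\downarrow0$,
\[
\hat d+\epsilon g(y)\le g(\hat y+\epsilon y)\le\hat d\,\|\hat y+\epsilon y\|_*
=\hat d+\epsilon\,\hat d\;y^\top v(\hat y)+o(\epsilon),
\]
which proves \eqref{eq:key}. Any maximizer $y$ therefore has
$\|y\|_*\le1\le y^\top v(\hat y)$, so $y=\hat y$.
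\end{proof}

We will show that both max-margin algorithms maintain the invariant
\begin{equation}\label{eq:inv}
h(y_*,b_*;S_t)\ge d_*.
\end{equation}
It holds for $t=1$, since $S_1$ consists of true feature vectors. By
Lemma~\ref{lem:proxy}(a), it passes from $t$ to $t+1$ whenever $y_*^\top v(y_t)\ge0$.
If it holds for all $t$, then it holds for $S_\infty$. In that case
Lemma~\ref{lem:key} shows that $S_\infty$ has a unique maximum margin classifier
$(y_\infty,b_\infty)$, with margin $d_\infty\ge d_*$. The next result reduces every
asymptotic claim to a statement about one fixed pair of stored points.

\begin{proposition}\label{prop:limit}
Under Assumption~\ref{as:strict}, suppose that Algorithm~\ref{alg:smm}
or~\ref{alg:grad} satisfies \eqref{eq:inv} for all $t$, and that
\begin{equation}\label{eq:pair}
\liminf_{t\to\infty}\,y_t^\top(x^+-x^-)\ge2d_\infty
\qquad\text{for each }x^+\in S_\infty^+,\ x^-\in S_\infty^-.
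\end{equation}
Then:
\begin{enumerate}
\item[(a)] $(y_t,b_t)\to(y_\infty,b_\infty)$.
\item[(b)] $\cM$ is finite, and so is $\cN$ if $d_*>2/c$.
\item[(c)] If Assumption~\ref{as:iid} holds and $d_*\ge2/c$, then
$(y_\infty,b_\infty)=(y_*,b_*)$ almost surely.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Both algorithms have $\|y_t\|_*\le1$ and $b_t=\bar b(y_t;S_t)$. By
\eqref{eq:pair}, each cluster point $y$ of $(y_t)$ has $g(y;S_\infty)\ge d_\infty$,
so it equals $y_\infty$. Hence $y_t\to y_\infty$. Also
$|b_t-\bar b(y_\infty;S_t)|\le\tD\|y_t-y_\infty\|_2$, and
$\bar b(y_\infty;S_t)\to b_\infty$ because $S_t^\pm$ increases to $S_\infty^\pm$.

(b) The proxies are bounded and belong to $S_\infty$, so (a) gives
\[
m_t=\ell_t(y_\infty^\top s_t+b_\infty)+o(1)\ge d_\infty-o(1).
\]
By Lemma~\ref{lem:proxy}(b), mistakes stop. By Lemma~\ref{lem:proxy}(c), if
$d_\infty>2/c$ then $s_t=r_t=A_t$ for all large $t$.

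(c) Almost surely, each of the countably many rational open balls that meet $\cA$ is
visited infinitely often. Then every tail of $(A_t)$ is dense in $\cA$. Suppose
$d_\infty>d_*$. Then $d_\infty>2/c$, so $S_\infty$ contains such a tail by the proof
of (b). Labels are locally constant on $\cA$ by Assumption~\ref{as:margin}. Hence
$(y_\infty,b_\infty)$ has margin at least $d_\infty$ on all of $\cA$, contradicting
the maximality of $d_*$. So $d_\infty=d_*$. By \eqref{eq:inv}, $(y_*,b_*)$ is then a
maximum margin classifier of $S_\infty$, and there is only one.
\end{proof}

\subsection{Guarantees for Algorithm~\ref{alg:smm}}

Evaluating \eqref{eq:key} at $y_*$ gives the invariant.

\begin{lemma}\label{lem:inv}
Under Assumption~\ref{as:strict}, Algorithm~\ref{alg:smm} satisfies \eqref{eq:inv}
for all $t$, and $d_1\ge d_2\ge\dots\ge d_*$.
\end{lemma}

\begin{proof}
If \eqref{eq:inv} holds at time $t$, then $d_t\ge g_t(y_*)\ge d_*$, and
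\eqref{eq:key} gives $y_*^\top v(y_t)\ge d_*/d_t>0$. So \eqref{eq:inv} holds at time
$t+1$. The margins $d_t$ cannot increase, because the sets $S_t$ grow.
\end{proof}

Evaluating \eqref{eq:key} at $y_{t+1}$ will give the contraction. The factor, written
$\kappa(a,d_*,\bD)$ in \citet{shen}, is
\begin{equation}\label{eq:kappa}
\kappa(a):=\max_{w,z}\Bigl\{\min_{\beta\in[0,1]}\|w-\beta z\|\ :\ \|w\|=1,\ \
z^\top\nabla\|w\|\ge\frac{1-a/d_*}{2},\ \ \|z\|_2\le\frac{\bD}{d_*}\Bigr\}.
\end{equation}
We set $\kappa(a):=0$ if no pair is feasible, and we read $\log(1/0)=\infty$ and
$0\cdot\infty=0$.

\begin{proposition}\label{prop:contract}
Suppose Assumption~\ref{as:strict} holds and $0\le a<d_*$. Then $\kappa(a)<1$, and
every round of Algorithm~\ref{alg:smm} with $m_t\le a$ has $d_{t+1}\le\kappa(a)d_t$.
\end{proposition}

The three guarantees for SMM are as follows.

\begin{theorem}[Mistakes]\label{thm:mistake}
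Under Assumption~\ref{as:strict}, for every arrival sequence,
Algorithm~\ref{alg:smm} satisfies
\[
|\cM|\le\frac{\log(d_1/d_*)}{\log(1/\kappa(0))}<\infty.
\]
\end{theorem}

\begin{theorem}[Manipulations]\label{thm:manip}
In the setting of Theorem~\ref{thm:mistake}, $|\cN^-|\le|\cM|$ and
\[
|\cM|\log\frac1{\kappa(0)}+|\cN^+|\log\frac1{\kappa(2/c)}\le\log\frac{d_1}{d_*}.
\]
In particular, if $d_*>2/c$, then
$|\cN^+|\le\log(d_1/d_*)/\log(1/\kappa(2/c))<\infty$.
\end{theorem}

\begin{theorem}[Margin]\label{thm:conv}
Under Assumption~\ref{as:strict}, the iterates of Algorithm~\ref{alg:smm} converge
for every arrival sequence. If also Assumption~\ref{as:iid} holds and $d_*\ge2/c$,
then $(y_t,b_t)\to(y_*,b_*)$ almost surely.
\end{theorem}

\begin{proof}[Proof of Proposition~\ref{prop:contract}]
For each feasible pair in \eqref{eq:kappa}, the function $\beta\mapsto\|w-\beta z\|$
has value $1$ and negative derivative at $0$, so the inner minimum is below $1$.
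This minimum is continuous in $(w,z)$ and the feasible set is compact. Hence
$\kappa(a)<1$.

Now let $m_t\le a$. Among the points of $S_t$ with label $\ell_t$, let $x$ minimize
$\ell_t\,y_{t+1}^\top x$. Note that $x$ is an old point, selected by the \emph{new}
classifier. Put
\[
w:=v(y_t),\qquad z:=\frac{\ell_t(x-s_t)}{2d_t}.
\]
By the choice of $x$, storing $s_t$ lowers the value of $g$ at $y_{t+1}$ by exactly
$d_t\max\{0,y_{t+1}^\top z\}$. So \eqref{eq:key} gives, for every $\beta\in[0,1]$,
\[
d_{t+1}=g_t(y_{t+1})-d_t\max\{0,y_{t+1}^\top z\}
\le d_t\,y_{t+1}^\top(w-\beta z)\le d_t\|w-\beta z\|.
\]
It remains to check that $(w,z)$ is feasible in \eqref{eq:kappa}. We have $\|w\|=1$,
$\nabla\|w\|=y_t$ and $\|z\|_2\le\bD/d_t\le\bD/d_*$. Finally, since $x$ belongs to
$S_t$,
\[
y_t^\top z=\frac{\ell_t(y_t^\top x+b_t)-m_t}{2d_t}\ge\frac{d_t-a}{2d_t}
\ge\frac{1-a/d_*}{2}.\qedhere
\]
\end{proof}

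\begin{proof}[Proof of Theorems~\ref{thm:mistake} and~\ref{thm:manip}]
By Lemma~\ref{lem:inv}, the numbers $\log(d_t/d_{t+1})$ are nonnegative and have sum
at most $\log(d_1/d_*)$. By Lemma~\ref{lem:proxy}, $\cM$ contains $\cN^-$ and is
disjoint from $\cN^+$. A round in $\cM$ has $m_t\le0$, so it contributes at least
$\log(1/\kappa(0))>0$ to the sum. A round in $\cN^+$ has $m_t\le2/c$, so for
$d_*>2/c$ it contributes at least $\log(1/\kappa(2/c))>0$. For $d_*\le2/c$, the
choice $z=0$ shows that $\kappa(2/c)=1$, and the $\cN^+$ term vanishes.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:conv}]
Once $x^+$ and $x^-$ are stored, $y_t^\top(x^+-x^-)\ge2d_t\ge2d_\infty$. So
\eqref{eq:pair} holds, and Proposition~\ref{prop:limit} applies by
Lemma~\ref{lem:inv}.
\end{proof}

\begin{remark}\label{rem:scale}
The proofs of \citet{shen} also arrive at $\log(d_1/d_*)$. Their statements then
replace $d_1$ by $\tD^\pm:=\frac12\diam\cA+2C/c$. Since
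$d_1\le\frac12\sup_{A,A'\in\cA}\|A-A'\|$, our bounds imply that form whenever
$\|\cdot\|\le\|\cdot\|_2$. This can always be arranged by moving a constant from the
norm into $c$. Some normalization of this kind is necessary. Replacing
$(\|\cdot\|,c)$ by $(L\|\cdot\|,c/L)$ changes none of $\cM$, $\cN$, $\tD^\pm$ and the
two contraction factors, but it multiplies $d_*$ by $L$. So $\log(\tD^\pm/d_*)$ is
negative for large $L$, while $d_1/d_*$ is unchanged.
\end{remark}

\subsection{Guarantees for Algorithm~\ref{alg:grad}}

\begin{theorem}\label{thm:grad}
Let $\|\cdot\|=\|\cdot\|_2$. For every arrival sequence, the iterates of
Algorithm~\ref{alg:grad} converge and $\cM$ is finite. If $d_*>2/c$, then $\cN$ is
finite too. If Assumption~\ref{as:iid} holds and $d_*\ge2/c$, then
$(y_t,b_t)\to(y_*,b_*)$ almost surely.
\end{theorem}

\begin{proof}
We check the two hypotheses of Proposition~\ref{prop:limit}. For \eqref{eq:inv} we
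use the induction of \citet[Lemma 10]{shen}, started by \eqref{eq:key}, which gives
$y_*^\top z_1=y_*^\top v(y_1)>0$. Suppose \eqref{eq:inv} holds at time $t$ and
$y_*^\top z_\tau>0$ for all $\tau\le t$. Then
$y_*^\top v(y_t)=y_*^\top y_t/\|y_t\|_2>0$, so \eqref{eq:inv} holds at time $t+1$.
Hence $y_*^\top u_t\ge2d_*$. Since $z_{t+1}$ is a positive multiple of
$z_t+\gamma_tu_t$, we get $y_*^\top z_{t+1}>0$.

For \eqref{eq:pair}, fix $u=x^+-x^-$ with $x^\pm\in S_k^\pm$. For $t\ge k$ we have
$z_t^\top u_t\le z_t^\top u$, $y_\infty^\top u_t\ge2d_\infty$ and
$\|u_t\|_2\le2\tD$. Projection onto $B$ does not increase the distance to
$y_\infty\in B$, so
\[
\|z_{t+1}-y_\infty\|_2^2\le\|z_t-y_\infty\|_2^2
+2\gamma_t(z_t^\top u-2d_\infty)+4\tD^2/t.
\]
Summing over $k\le t\le T$, and absorbing the terms with $t<k$ into a constant,
gives $\sum_{t\le T}\gamma_t(z_t^\top u-2d_\infty)\ge-O(\log T)$. Dividing by
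$\sum_{t\le T}\gamma_t\ge\sqrt T$ yields $y_T^\top u\ge2d_\infty-o(1)$.
\end{proof}

\subsection{Guarantees for Algorithm~\ref{alg:perceptron}}

\begin{theorem}\label{thm:perceptron}
Algorithm~\ref{alg:perceptron} satisfies
$|\cM|\le(\|y_*\|_2^2+b_*^2)(\tD^2+1)/\rho^2$ in each of these cases:
\begin{enumerate}
\item[(a)] $\bbL=\R^d\times\R$ and $\rho:=d_*-2/c>0$.
\item[(b)] $\bbL=\R^d\times\{0\}$, $\|\cdot\|=\|\cdot\|_2$ and $\rho:=d_*>0$, where
now $(y_*,b_*)$ and $d_*$ are optimal under the constraint $b=0$.
\item[(c)] $\bbL=\R_+^d\times\R$, $y_*\in\R^d_+$, $v(\R^d_+)\subseteq\R^d_+$ and
$\rho:=d_*$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $q_*:=(y_*,b_*)\in\bbL$. If $p=\Proj_{\bbL}(q)$, then $\|p\|_2\le\|q\|_2$. Also
$q_*^\top p\ge q_*^\top q$, by the projection inequality $(q-p)^\top(p'-p)\le0$ at
$p'=p+q_*\in\bbL$. Let $k_t$ count the mistakes before round $t$. We show by
induction that
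\[
\|q_t\|_2^2\le(\tD^2+1)k_t\qquad\text{and}\qquad q_*^\top q_t\ge\rho k_t.
\]
Both hold for $t=1$, and only rounds $t\in\cM$ change anything. The first is
preserved because $q_t^\top\xi_t=m_t\le0$ and $\|\xi_t\|_2^2\le\tD^2+1$. The second is
preserved because $q_*^\top\xi_t\ge d_*+\alpha_ty_*^\top v(y_t)\ge\rho$. For this last
inequality, use $y_*^\top v(y_t)\ge-1$ in (a), the induction hypothesis
$y_*^\top y_t=q_*^\top q_t\ge0$ in (b), and $y_*,v(y_t)\in\R^d_+$ in (c). By
Cauchy--Schwarz, $\rho^2k_t\le\|q_*\|_2^2(\tD^2+1)$.
\end{proof}

\subsection{Necessity of the margin condition}

The constant $2/c$ in Theorem~\ref{thm:conv} cannot be lowered. To see this, we add
a parameter to Example 2 of \citet{shen}, which is the case $\lambda=\sqrt2$ up to
translation.

\begin{example}\label{ex:sharp}
Use the Euclidean norm, with $2/c=\lambda\in(1,\sqrt2]$ and $p:=\sqrt{\lambda^2-1}$.
Let $\cA^+=\{(0,1),(2p,1)\}$ and $\cA^-=\{(0,-1)\}$, and draw agents uniformly. Then
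$y_*=(0,1)$ and $d_*=1$. With positive probability the first two agents are $(2p,1)$
and $(0,-1)$, so that $y_1=(p,1)/\lambda$, $b_1=-p^2/\lambda$ and $d_1=\lambda$. At
these two points $f_1$ equals $\lambda$ and $-\lambda$. At $(0,1)$ it equals
$(1-p^2)/\lambda\in[0,\lambda)$, so that agent moves to the level $f_1=\lambda$.
Every proxy thus has margin $d_1$, and Algorithm~\ref{alg:smm} keeps
$y_t=y_1\ne y_*$ forever. The ratio of $d_*$ to $2/c$ is $1/\lambda$, which can be
arbitrarily close to $1$.
\end{example}

\begin{thebibliography}{99}\small

\bibitem[Ahmadi et~al.(2021)]{ahmadi21}
S.~Ahmadi, H.~Beyhaghi, A.~Blum, and K.~Naggita.
The strategic perceptron.
In \emph{ACM Conference on Economics and Computation}, 2021.

\bibitem[Ahmadi et~al.(2024)]{ahmadi24}
S.~Ahmadi, K.~Yang, and H.~Zhang.
Strategic Littlestone dimension: Improved bounds on online strategic classification.
In \emph{Advances in Neural Information Processing Systems 37}, 2024.

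\bibitem[Bennett and Bredensteiner(2000)]{bennett}
K.~P. Bennett and E.~J. Bredensteiner.
Duality and geometry in SVM classifiers.
In \emph{International Conference on Machine Learning}, 2000.

\bibitem[Hardt et~al.(2016)]{hardt}
M.~Hardt, N.~Megiddo, C.~Papadimitriou, and M.~Wootters.
Strategic classification.
In \emph{Innovations in Theoretical Computer Science}, 2016.

\bibitem[Ho-Nguyen et~al.(2025)]{honguyen}
N.~Ho-Nguyen, F.~K{\i}l{\i}n\c{c}-Karzan, E.~Nguyen, and L.~Shen.
Efficient online large-margin classification via dual certificates.
arXiv:2509.19670, 2025.

\bibitem[Hutton et~al.(2026)]{hutton}
C.~Hutton, A.~Melrod, and H.~Shao.
On randomized algorithms in online strategic classification.
In \emph{Conference on Learning Theory}, PMLR 336:3635--3665, 2026.

\bibitem[Ishibashi et~al.(2008)]{ishibashi}
K.~Ishibashi, K.~Hatano, and M.~Takeda.
Online learning of approximate maximum $p$-norm margin classifiers with bias.
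In \emph{Conference on Learning Theory}, 2008.

\bibitem[Kelley(1960)]{kelley}
J.~E. Kelley, Jr.
The cutting-plane method for solving convex programs.
\emph{Journal of the Society for Industrial and Applied Mathematics},
8(4):703--712, 1960.

\bibitem[Li and Long(1999)]{lilong}
Y.~Li and P.~M. Long.
The relaxed online maximum margin algorithm.
In \emph{Advances in Neural Information Processing Systems 12}, 1999.

\bibitem[Novikoff(1962)]{novikoff}
A.~B.~J. Novikoff.
On convergence proofs on perceptrons.
In \emph{Symposium on the Mathematical Theory of Automata}, 1962.

\bibitem[Rockafellar(1970)]{rockafellar}
R.~T. Rockafellar.
\emph{Convex Analysis}. Princeton University Press, 1970.

\bibitem[Shen et~al.(2024)]{shen}
L.~Shen, N.~Ho-Nguyen, K.-H. Giang-Tran, and F.~K{\i}l{\i}n\c{c}-Karzan.
Mistake, manipulation and margin guarantees in online strategic classification.
arXiv:2403.18176, 2024.

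\bibitem[Zhao et~al.(2025)]{zhao}
T.~Zhao, X.~Mao, and Y.~Liang.
Online strategic classification with noise and partial feedback.
In \emph{Advances in Neural Information Processing Systems 38}, 2025.

\bibitem[Zinkevich(2003)]{zinkevich}
M.~Zinkevich.
Online convex programming and generalized infinitesimal gradient ascent.
In \emph{International Conference on Machine Learning}, 2003.

\end{thebibliography}
\end{document}
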